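# ON THE STAGNATION OF THE GMRES METHOD FOR INVERSE HEAT CONDUCTION WITH NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvetti, Lewis and Reichel proved that GMRES, stopped by the discrepancy principle, regularizes when the exact right-hand side generates a finite-dimensional Krylov subspace. Their first illustration is an inverse heat conduction problem. We ask whether, for the underlying integral equation, the iteration reaches the noise level at all. We treat a class of Volterra convolution kernels that contains the heat kernel and is defined by a condition on the Laplace transform. For every nonzero right-hand side, every $\varepsilon>0$, and most errors of norm at most $\delta$, with $\delta$ small, all discrepancies are at least $\delta^\varepsilon$. Hence there is no nonzero right-hand side for which GMRES with the discrepancy principle is a regularization method. For the heat kernel we show that no better bound holds for all right-hand sides, and that with error-free data the discrepancies tend to zero for a residual set of solutions.

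**Key words.** GMRES, discrepancy principle, inverse heat conduction, Volterra equation.

**AMS subject classifications.** 65F10, 65J20, 65R30, 45D05

## 1. Introduction.

Consider, in the real Hilbert space $\mathcal X=L^2(0,1)$, the Volterra equation of the first kind

$$Ax=b,\qquad (Ax)(t)=\int_0^t\kappa(t-s)x(s)\,ds. \tag{1.1}$$

The model case is the kernel

$$\kappa(t)=\frac{t^{-3/2}}{2\sqrt\pi}\,e^{-1/(4t)},\qquad\text{with Laplace transform } K(\zeta)=e^{-\sqrt\zeta}. \tag{1.2}$$

Then (1.1) is the problem of recovering a surface temperature from an interior measurement [3]. Suppose that we are given $b^\delta\in\mathcal X$ with $\|b-b^\delta\|\le\delta$. Started at zero, the GMRES method [16] produces the element $x_m^\delta$ of

$$\mathcal K_m(A,b^\delta)=\operatorname{span}\{b^\delta,Ab^\delta,\dots,A^{m-1}b^\delta\}$$

that minimizes the discrepancy $\|b^\delta-Ax_m^\delta\|$. We write $\mathcal K(A,b^\delta)$ for the closure of the union of these spaces.

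**Stopping Rule 1.1.** *Fix $\alpha>0$. Stop at the first index $m=m_\delta$ for which $\|b^\delta-Ax_m^\delta\|\le\alpha\delta$.*

As in [2], GMRES with this rule is called a regularization method for $b$ if, for some $\alpha$, the iterates $x^\delta_{m_\delta}$ tend to $x$ as $\delta\to0$, uniformly over all admissible $b^\delta$. In particular, $m_\delta$ has to be finite when $\delta$ is small.

Calvetti, Lewis and Reichel [2] established this property for any bounded injective operator, provided that $\mathcal K(A,b)$ has finite dimension. Their first computed example is an inverse heat conduction problem discretized at 100 points. The errors there do tend to zero, but for $\delta\le10^{-4}$ the method takes between 90 and 100 steps. Moreover, the operator (1.1) with kernel (1.2) has no eigenvectors, so no $b\ne0$ meets their hypothesis. This raises the question that we answer here. *Is there any nonzero right-hand side of the integral equation for which GMRES reliably reaches the noise level?*

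There is none, and the discrepancy misses the noise level by more than any power of $\delta$. We prove this for all kernels with the following property.

**Condition 1.2.** *The real kernel $\kappa$ is defined on $(0,\infty)$ and does not vanish almost everywhere on any interval $(0,\eta)$. In some right half-plane its Laplace transform $K$ converges absolutely, has no zeros, and satisfies*

$$\frac1{\omega(|\zeta|)}\le\left|\frac{K'(\zeta)}{K(\zeta)}\right|\le C, \tag{1.3}$$

*where $\omega$ is positive, increasing and concave, and $\int_1^\infty\omega(\rho)\rho^{-2}d\rho<\infty$.*

For (1.2) one may take $\omega(\rho)=2\sqrt\rho$. Under Condition 1.2, Theorem 3.4 shows that for every $b\neq0$, every $\varepsilon>0$ and all small $\delta$,

$$\inf_m\|b^\delta-Ax_m^\delta\|\ge\delta^\varepsilon \tag{1.4}$$

for most admissible $b^\delta$. Here "most" means that the exceptional errors, scaled by $1/\delta$, meet each translate of the space of cubic polynomials in a set whose measure is at most a positive power of $\delta$. Some exceptions must be allowed; see Example 3.1. The bound applies to every method that selects its approximation from $\mathcal K(A,b^\delta)$. For the kernel (1.2), Theorem 4.2 shows that the powers $\delta^\varepsilon$ cannot be replaced by any one function that decays more slowly than all of them.

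For self-adjoint semidefinite operators, and for conjugate gradients on the normal equations, the discrepancy principle is well understood; see Hanke [9]. Poor behavior of GMRES on nonsymmetric discrete problems is discussed in [7, 12, 13], and Jia [13] reports its failure on the heat problem of [10]. Caruso, Michelangeli and Novati [5] study when $x\in\mathcal K(A,b)$. Caruso and Michelangeli [4] show by examples built from shifts that this property may be gained or lost under perturbation of $b$.

The closest earlier results known to us are those of Ginsberg and Newman [8] and Potts [15], who give non-nilpotent kernels whose convolution powers do not span a dense subspace of $L^1(0,1)$. For (1.2) this follows from Müntz's theorem, since the $n$th power is a multiple of $t^{-3/2}e^{-n^2/(4t)}$. Such results do not decide our question. Theorem 4.2 shows that for this very kernel, $x\in\mathcal K(A,Ax)$ for a residual set of $x$. For these $x$ the error-free discrepancies tend to zero, and (1.4) is entirely an effect of the noise. We know of no earlier estimate of this kind.

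Section 2 develops a contour integral that recovers the value at the origin of a discrepancy polynomial. Section 3 proves (1.4). Section 4 deals with error-free data and with sharpness, and Section 5 contains examples.

## 2. The GMRES method for Volterra equations.

Condition 1.2 is assumed throughout Sections 2–4. The GMRES discrepancies for a right-hand side $v$ decrease to

$$d_\infty(v)=\inf\{\|p(A)v\| : p\text{ a polynomial},\ p(0)=1\}. \tag{2.1}$$

In the equivalent norm $\|e^{-\sigma t}\,\cdot\,\|$, the operator $A$ has norm at most $\int_0^1|\kappa(t)|e^{-\sigma t}dt$, which tends to zero as $\sigma\to\infty$. Thus $A$ is quasinilpotent. If $F$ is analytic at the origin, then $F(A)$ is the norm limit of its Taylor polynomials, so the infimum (2.1) may be taken over all such $F$ with $F(0)=1$.

We write $\hat u$ for the Laplace transform of $u$, and call the left endpoint $t_0$ of the support of $u$ its *onset*. The following facts are standard; see, e.g., [14]. In a closed half-plane of absolute convergence,

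$$|\hat u(\zeta)|\le Ce^{-t_0\operatorname{Re}\zeta},\qquad\text{and}\qquad \limsup_{\rho\to+\infty}\rho^{-1}\log|\hat u(\rho)|=-t_0. \tag{2.2}$$

Onsets add under convolution (Titchmarsh's theorem). In particular, $A$ is injective. The letters $c$ and $C$ denote positive constants whose values may change.

Let Condition 1.2 hold for $\operatorname{Re}\zeta\ge\sigma_1\ge1$. Changing the sign of $\kappa$ does not affect (2.1), so we may write $K=e^{-\Phi}$ with $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$. By (1.3), $\Phi$ is Lipschitz continuous in this half-plane.

After replacing $\omega(\rho)$ by $\omega(1+\rho)+\sqrt{1+\rho}$, we may assume that $\omega$ is Lipschitz continuous on $[0,\infty)$ and that $\omega(\rho)\ge\sqrt\rho$. The function $\omega$ is subadditive, and $\omega(\rho)/\rho$ decreases to zero. Choose $\sigma_0>2\sigma_1$ such that $\omega(\rho)\le\rho/200$ for $\rho\ge\sigma_0$. For $\sigma\ge\sigma_0$ put

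$$D_\sigma=\{\zeta:\operatorname{Re}\zeta\ge\sigma+200\,\omega(|\operatorname{Im}\zeta|)\},$$

and let $\Gamma_\sigma$ be the boundary of $D_\sigma$, oriented upwards. It is a Lipschitz graph.

The first lemma says that the values of $K$ can be rotated through a full turn by a small change of the variable.

**LEMMA 2.1.** *For $|s|\le2\pi$ there are injective analytic maps $\gamma_s$, defined near $D_{\sigma_0}$ and continuous in $s$, such that for $\zeta\in D_{\sigma_0}$,*

$$\Phi(\gamma_s\zeta)=\Phi(\zeta)+is,\qquad |\gamma_s\zeta-\zeta|\le10\,\omega(|\zeta|)\le\tfrac1{10}\operatorname{Re}\zeta,\qquad |\gamma_s'(\zeta)-1|\le\tfrac12. \tag{2.3}$$

*Proof.* Let $\gamma_s$ be the flow of $dz/ds=i/\Phi'(z)$. For $\zeta\in D_{\sigma_0}$, subadditivity gives $\omega(|\zeta|)\le\operatorname{Re}\zeta/100$. In the disc $|z-\zeta|\le\operatorname{Re}\zeta/2$ the speed is at most $\frac32\omega(|\zeta|)$. A trajectory that starts within $\operatorname{Re}\zeta/4$ of $\zeta$ therefore exists for $|s|\le2\pi$ and moves by at most $10\,\omega(|\zeta|)$. Cauchy's estimate for $\gamma_s(z)-z$ gives the last inequality. Injectivity follows from uniqueness of trajectories. □

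Define

$$\Theta(\zeta)=800\int_1^\infty\frac{\zeta}{\zeta+a}\,\frac{\omega(a)}a\,da,\qquad\operatorname{Re}\zeta\ge0.$$

By the integrability assumption on $\omega$, the integral converges and $\Theta(\rho)=o(\rho)$ as $\rho\to+\infty$. The real part of $\zeta/(\zeta+a)$ is nonnegative, and it is at least $1/2$ when $a\le|\zeta|$. Restricting the integral to $|\zeta|/2\le a\le|\zeta|$, we obtain

$$\operatorname{Re}\Theta(\zeta)\ge200\,\omega(|\zeta|)\ge\sqrt{|\zeta|},\qquad|\zeta|\ge2. \tag{2.4}$$

Consequently,

$$|\gamma_s\zeta-\zeta|\le\operatorname{Re}\Theta(\zeta)\ \text{ on }D_{\sigma_0},\qquad \operatorname{Re}\zeta\le\sigma+\operatorname{Re}\Theta(\zeta)\ \text{ on }\Gamma_\sigma. \tag{2.5}$$

**LEMMA 2.2.** *Let $0\le T\le1$, and let $F$ be analytic with $|F|\le M$ on $D_{\sigma_0}$. If $Fe^{T\zeta-\Theta}$ is bounded on $D_{\sigma_0}$, then its modulus is at most $e^{\sigma_0}M$.*

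*Proof.* The bound holds on $\Gamma_{\sigma_0}$ by (2.5). It extends to $D_{\sigma_0}$ by the Phragmén–Lindelöf principle for bounded functions. □

For $\beta\ge0$ and $a>0$ set

$$\Psi_1(\zeta)=\frac{\beta a\zeta}{a+\zeta},\qquad\Psi=4\Theta+\Psi_1.$$

The functions $\Theta$ and $\Psi_1$ are Bernstein functions that vanish at zero. Hence $e^{-8\Theta}$ and $e^{-2\Psi_1}$ are Laplace transforms of probability measures on $[0,\infty)$; see [17, Chapter 5]. The first measure has onset zero, because $\Theta(\rho)=o(\rho)$. The second has mean $2\beta$. By (2.4), their convolution has a continuous density $g$, and $\hat g=e^{-2\Psi}$.

**LEMMA 2.3.** *Let $0<\tau\le1/2$ and $j\in\{0,1\}$. There is a function $H$, analytic on $D_{\sigma_0}$, such that*

$$|H(\zeta)|\le2\exp\big(2\tau\operatorname{Re}\zeta-\operatorname{Re}\Psi(\zeta)\big), \tag{2.6}$$

*and such that for every polynomial $q(z)=\sum_nq_nz^n$ and every $\sigma\ge\sigma_0$,*

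$$\frac1{2\pi i}\int_{\Gamma_\sigma}q(K(\zeta))H(\zeta)\,d\zeta=\begin{cases}q_0\,g(\tau),&j=0,\\ q_1\,(\kappa*g)(\tau),&j=1.\end{cases} \tag{2.7}$$

*Proof.* Put $G(\zeta)=e^{\tau\zeta-2\Psi(\zeta)}$ and

$$H(\zeta)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ijs}\,G(\gamma_s\zeta)\,\gamma_s'(\zeta)\,ds.$$

The function $\operatorname{Re}\Psi$ is positive and harmonic in the right half-plane. Harnack's inequality gives

$$|G(z)|\le\exp\big(2\tau\operatorname{Re}\zeta-\operatorname{Re}\Psi(\zeta)\big)\qquad\text{for }|z-\zeta|\le\tfrac1{10}\operatorname{Re}\zeta. \tag{2.8}$$

This proves (2.6). Since $K(\zeta)=e^{is}K(\gamma_s\zeta)$, we have

$$\int_{\Gamma_\sigma}K(\zeta)^nG(\gamma_s\zeta)\gamma_s'(\zeta)\,d\zeta=e^{ins}\int_{\gamma_s(\Gamma_\sigma)}K^nG\,dz=e^{ins}\int_{\operatorname{Re}z=\sigma}K^nG\,dz.$$

In the last step the contour is moved first to $\Gamma_\sigma$ and then to the vertical line. The integrals over the connecting segments tend to zero by (2.4), (2.5) and (2.8), because $K$ is bounded. Integration against $e^{-ijs}$ removes all terms with $n\ne j$, and Laplace inversion evaluates the remaining one. □

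## 3. Stagnation for contaminated right-hand sides.

A bound such as (1.4) cannot hold for all errors.

**Example 3.1.** Let $\|x\|=1$, $b=Ax$ and $b^\delta=b-\delta x$. For $F(z)=(1-z/\delta)^{-1}$ we have $F(A)b^\delta=-\delta x$, and therefore $d_\infty(b^\delta)\le\delta$. □

In this example the transformed data contain the factor $K-\delta$, whose zeros are mapped to zeros by

$$\gamma=\gamma_{2\pi},\qquad K\circ\gamma=K.$$

We will show that a typical error destroys such coincidences, and that the discrepancy is then large. Errors are varied along a fixed finite-dimensional space, as in the theory of prevalence [11].

Fix $b\ne0$ in $\mathcal X$, with onset $t_0<1$. We consider $b^\delta=b+\delta v$, where

$$v=e+Q_\lambda,\qquad\|e\|\le1,\qquad Q_\lambda(t)=\sum_{k=0}^3\lambda_k\frac{t^k}{k!}.$$

The vector $\lambda$ ranges over a fixed cube $\Lambda\subset\mathbb R^4$ that contains all $\lambda$ with $\|Q_\lambda\|\le2$. Extend $b$ and $e$ by zero, and $Q_\lambda$ as a polynomial, to $(0,\infty)$. Put

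$$B=\hat b,\qquad V=\hat v=\hat e+\sum_{k=0}^3\lambda_k\zeta^{-k-1},\qquad f=B+\delta V.$$

For any function $F$ we write $F_1=F$ and $F_2=F\circ\gamma$. Introduce

$$S=(|f_1|^2+|f_2|^2)^{1/2},\qquad\Delta=B_1V_2-B_2V_1=f_1V_2-f_2V_1.$$

In this section $\delta\le1/4$, and constants do not depend on $\delta$, $e$ or $\lambda$ unless this is indicated. The functions $V_k$, $f_k$ and $f_k'$ are uniformly bounded on $D_{\sigma_0}$. By (2.2) and (2.5),

$$|\Delta|\le Ce^{-t_0\operatorname{Re}\zeta+\operatorname{Re}\Theta}\qquad\text{on }D_{\sigma_0}. \tag{3.1}$$

**LEMMA 3.1.** *Let $N=51$. For all $\lambda\in\Lambda$ outside a set of measure at most $C\delta$,*

$$S(\zeta)\ge(\delta/|\zeta|)^N,\qquad\zeta\in D_{\sigma_0+1}. \tag{3.2}$$

*Proof.* Let $X\ge1/\delta$, $\nu=X^{-13}$, $\eta=X^{-51}$, and $\Omega=D_{\sigma_0}\cap\{|\zeta|\le X\}$. For $\zeta\in\Omega$, let $\mu(\zeta)$ be the measure of the set of $\lambda\in\Lambda$ with $S(\zeta)\le2\eta$. For these $\lambda$, the values of

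$$\lambda_0z^3+\lambda_1z^2+\lambda_2z+\lambda_3$$

at $z=\zeta$ and at $z=\gamma\zeta$ lie in two discs of radius $C\eta X^5$ whose centers do not depend on $\lambda$.

With $w=\Phi(\zeta)$, the function $\Phi$ maps the points $\zeta,\bar\zeta,\gamma\zeta,\overline{\gamma\zeta}$ to $w,\bar w,w+2\pi i,\bar w-2\pi i$. Since $\Phi$ is Lipschitz continuous, $|\operatorname{Im}z|\ge c$ for at least one $z\in\{\zeta,\gamma\zeta\}$. The map $(\lambda_2,\lambda_3)\mapsto\lambda_2z+\lambda_3$ has Jacobian of modulus $|\operatorname{Im}z|$. Thus

$$\mu(\zeta)\le C\eta^2X^{10},\qquad\zeta\in\Omega.$$

Let $E$ be the part of $\Omega$ where $\operatorname{dist}(\operatorname{Im}w,\pi\mathbb Z)<\nu$. Outside $E$, the four points are at mutual distances at least $c\nu$. The real-linear map from $\lambda$ to the two complex values has a Jacobian whose modulus is one quarter of that of the Vandermonde determinant of the four points. Hence

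$$\mu(\zeta)\le C\eta^4X^{20}\nu^{-6},\qquad\zeta\in\Omega\setminus E.$$

By (2.3), the sets $\gamma_{2k\nu}(E)$, $0\le k<\lfloor\pi/(2\nu)\rfloor$, are disjoint. They lie in the disc $|\zeta|\le2X$, and each has at least one quarter of the area of $E$. So $E$ has area at most $C\nu X^2$, and

$$\iint_\Omega\mu\le C\eta^2\nu X^{12}+C\eta^4X^{22}\nu^{-6}\le C\eta^2/X.$$

Suppose that $S\le\eta$ at a point of $D_{\sigma_0+1}$ of modulus at most $X/2$. Since the $f_k'$ are bounded, $S\le2\eta$ on a disc of radius $c\eta$ contained in $\Omega$. By Fubini's theorem, this happens only for a set of $\lambda$ of measure at most $C/X$.

Remove these sets for $X=2^n/\delta$, $n=0,1,\dots$. Their total measure is at most $C\delta$. For a given $\zeta$, the smallest such $X$ with $X\ge2|\zeta|$ satisfies $X\le|\zeta|/\delta$, and (3.2) follows. □

We also need a much stronger lower bound, but only along one contour. It rests on the following form of Cartan's minimum modulus estimate.

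**LEMMA 3.2.** *Let $U'$ be a compact subset of a bounded convex domain $U$, and let $\eta>0$. There is a constant $C_*$ with the following property. If $F\not\equiv0$ is analytic and $|F|\le1$ in $U$, then $|F|\ge(\max_{U'}|F|)^{C_*}$ on $U'$ outside discs whose radii sum to at most $\eta$.*

*Proof.* Write $\max_{U'}|F|=e^{-m}$. Fix a domain $U''\supset U'$ with compact closure in $U$, and let $z_1,\dots,z_n$ be the zeros of $F$ in $U''$. Let $\phi_k$ map $U$ conformally onto the unit disc, with $\phi_k(z_k)=0$. On $U'$ we have $c|z-z_k|\le|\phi_k(z)|\le1-c$.

The quotient $F_0=F/\prod\phi_k$ is bounded by one, so $n\le Cm$. It has no zeros in $U''$, so Harnack's inequality gives $-\log|F_0|\le Cm$ on $U'$. Finally, Cartan's lemma [14, Lecture 11] states that $\prod|z-z_k|\ge(\eta/(2\mathrm e))^n$ outside discs whose radii sum to at most $\eta$. □

**LEMMA 3.3.** *Let $M\ge2$ and $\varepsilon_1>0$. There is $\theta_1>0$ such that the following holds for all sufficiently large $\sigma$. For every $\lambda\in\Lambda$ outside a set of measure at most $e^{-\theta_1\sigma}$, there is $\sigma'\in[\sigma,2\sigma]$ with*

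$$|\Delta(\zeta)|\ge e^{-t_0\operatorname{Re}\zeta-\varepsilon_1\sigma},\qquad\zeta\in\Gamma_{\sigma'},\quad|\zeta|\le M\sigma. \tag{3.3}$$

*Proof.* The function $B_0(\zeta)=e^{t_0\zeta}B(\zeta)/\|b\|$ is bounded by one in the right half-plane. We claim that

$$\max_{[\sigma,2\sigma]}|B_0|\ge e^{-o(\sigma)}.$$

Otherwise the maximum is at most $e^{-c\sigma}$ along a sequence $\sigma\to\infty$. The harmonic measure of the slit $[\sigma,2\sigma]$ in the half-plane, seen from $\rho\in(0,\sigma)$, is at least $c'\rho/\sigma$. The two-constants theorem would give $|B_0(\rho)|\le e^{-cc'\rho}$ for all $\rho>0$, contrary to (2.2).

Let the maximum be attained at $\zeta_1$, and put $\zeta_2=\gamma\zeta_1$. Then $|\zeta_2-\zeta_1|\ge c$, because $\Phi$ is Lipschitz continuous. The number $\Delta(\zeta_1)$ is an affine function of $\lambda$, in which $\lambda_k$ has the coefficient

$$c_k=B(\zeta_1)\zeta_2^{-k-1}-B(\zeta_2)\zeta_1^{-k-1}.$$

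From

$$\frac{c_0}{\zeta_1}-c_1=B(\zeta_1)\,\frac{\zeta_2-\zeta_1}{\zeta_1\zeta_2^2}$$

we get $\max(|c_0|,|c_1|)\ge c\sigma^{-3}|B(\zeta_1)|$. For any fixed $\theta_1>0$ it follows that

$$|\Delta(\zeta_1)|\ge e^{-2\theta_1\sigma}|B(\zeta_1)|, \tag{3.4}$$

except for a set of $\lambda$ of measure at most $C\sigma^3e^{-2\theta_1\sigma}$. This is at most $e^{-\theta_1\sigma}$ for large $\sigma$.

By (3.1), the function $F=c\Delta e^{t_0\zeta-\Theta}$ is bounded by one on $D_{\sigma_0}$ for a suitable $c\le1$. When (3.4) holds and $\sigma$ is large, $|F(\zeta_1)|\ge e^{-3\theta_1\sigma}$. Put

$$U=\{\operatorname{Re}z>\tfrac12,\ |z|<2M\},\qquad U'=\{\operatorname{Re}z\ge1,\ |z|\le M\}.$$

For large $\sigma$ we have $\sigma U\subset D_{\sigma_0}$. Lemma 3.2, applied to $F(\sigma z)$, gives $|F|\ge e^{-3C_*\theta_1\sigma}$ on $\sigma U'$ outside discs whose radii sum to at most $\eta\sigma$.

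The curves $\Gamma_{\sigma'}$ are level sets of one Lipschitz function. If $\eta$ is a sufficiently small constant, one of the curves with $\sigma\le\sigma'\le2\sigma$ therefore avoids all the discs. The choice $\theta_1=\varepsilon_1/(3C_*)$ yields (3.3). □

We can now prove the main result. Let $\Pi_3$ be the space of real polynomials of degree at most three, with Lebesgue measure in the coordinates $\lambda$.

**THEOREM 3.4.** *Let $\kappa$ satisfy Condition 1.2, let $b\in\mathcal X$ be nonzero, and let $\varepsilon>0$. There are $\theta>0$ and $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and every $e\in\mathcal X$, the set*

$$\big\{Q\in\Pi_3:\ \|e+Q\|\le1,\ \ d_\infty\big(b+\delta(e+Q)\big)<\delta^\varepsilon\big\}$$

*has measure at most $\delta^\theta$.*

*Proof.* The set is measurable, since $d_\infty$ is upper semicontinuous. If it is nonempty, a translation in $\Pi_3$ lets us assume that $\|e\|\le1$. It is then contained in $\{Q_\lambda:\lambda\in\Lambda\}$. As $\varepsilon$ is arbitrary, it is enough to obtain the lower bound $c\delta^{2\varepsilon}$.

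*Choice of parameters.* Put

$$L=\log(1/\delta),\qquad C_1=\frac{6N}{1-t_0},\qquad\sigma=C_1L.$$

Fix $\beta>0$ with $5\beta\le1/4$ and $20\beta C_1\le\varepsilon$, and let $a=2NL/\beta$. Then

$$e^{-\operatorname{Re}\Psi_1(\zeta)}\le\delta^N\qquad\text{for }|\zeta|\ge a. \tag{3.5}$$

The measure with transform $e^{-8\Theta}$ has positive mass on $[0,\beta]$. The measure with transform $e^{-2\Psi_1}$ has mass at least $1/2$ on $[0,4\beta]$, by Markov's inequality. Hence there is $\tau\in(0,5\beta]$ with $g(\tau)\ge c$, where $c$ does not depend on $\delta$. Let $H$ be given by Lemma 2.3 with this $\tau$ and $j=0$.

The ratio $a/\sigma$ does not depend on $\delta$. Apply Lemma 3.1, and Lemma 3.3 with $M=\max(2,a/\sigma)$ and $\varepsilon_1=\varepsilon/C_1$. For small $\delta$ they exclude a set of $\lambda$ of measure at most $C\delta+\delta^{\theta_1C_1}\le\delta^\theta$. Fix any other $\lambda$, and let $\Gamma=\Gamma_{\sigma'}$ be the contour in (3.3).

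*Two exponentially small determinants.* Let $p$ be a polynomial with $p(0)=1$, and put $P=p\circ K$. Then $Pf$ is the transform of a function $r+h$, where $r=p(A)b^\delta$ is supported in $[0,1]$ and $h$ is supported in $[1,\infty)$. Since $P\circ\gamma=P$,

$$Pf_k=\hat r_k+\hat h_k,\qquad k=1,2. \tag{3.6}$$

On $D_{\sigma_0}$ we have $|\hat r_k|\le\|r\|$ and, by (2.2) and (2.5),

$$|\hat h_k|\le C_p\,e^{-\operatorname{Re}\zeta+\operatorname{Re}\Theta}.$$

We have no control over the constant $C_p$, and it will not enter the final estimate. By (3.6),

$$\begin{aligned}W&:=\hat r_1f_2-\hat r_2f_1=\hat h_2f_1-\hat h_1f_2,\\ Z&:=\hat r_1V_2-\hat r_2V_1=P\Delta-\hat h_1V_2+\hat h_2V_1.\end{aligned}$$

The first expressions show that $|W|,|Z|\le C\|r\|$. The second ones, together with (3.1), show that $We^{\zeta-\Theta}$ and $Ze^{t_0\zeta-\Theta}$ are bounded. Lemma 2.2 gives

$$|W|\le C\|r\|e^{-\operatorname{Re}\zeta+\operatorname{Re}\Theta},\qquad|Z|\le C\|r\|e^{-t_0\operatorname{Re}\zeta+\operatorname{Re}\Theta}, \tag{3.7}$$

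with $C$ independent of $p$.

*A substitute for $P$.* We use the smooth solution of a Bézout equation that is familiar from the $\bar\partial$-proofs of the corona theorem [6, Chapter VIII]. On $D_{\sigma'}$, where $S>0$, define

$$R=\frac{\hat r_1\bar f_1+\hat r_2\bar f_2}{S^2}.$$

Direct computation gives

$$P-R=\frac{\hat h_1\bar f_1+\hat h_2\bar f_2}{S^2},\qquad\bar\partial R=\frac{W\,\overline{(f_1'f_2-f_2'f_1)}}{S^4},\qquad R\Delta-Z=-\frac{W(\bar f_1V_1+\bar f_2V_2)}{S^2}. \tag{3.8}$$

By (2.7),

$$2\pi i\,g(\tau)=\int_\Gamma(P-R)H\,d\zeta+\int_\Gamma RH\,d\zeta. \tag{3.9}$$

*The first integral.* Recall that $2\tau\le1/2$. By (2.6), (3.2) and (3.8), the function $(P-R)H$ is $O(|\zeta|^Ne^{-3\operatorname{Re}\Theta})$ in $D_{\sigma'}$, with a constant that depends on $p$ and $\delta$. In view of (2.4), Green's formula applies without a contribution from infinity. The functions $P$ and $H$ are analytic, and $|\bar\partial R|\le C|W|/S^3$. Therefore (3.7) gives

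$$\left|\int_\Gamma(P-R)H\,d\zeta\right|\le2\iint_{D_{\sigma'}}|H|\,|\bar\partial R|\le C\|r\|\,\delta^{-3N}e^{-\sigma/2}\iint_{D_{\sigma_0}}|\zeta|^{3N}e^{-3\operatorname{Re}\Theta}\le C\|r\|,$$

because $C_1\ge6N$.

*The second integral.* On $\Gamma$, (2.5) yields $2\tau\operatorname{Re}\zeta\le20\beta\sigma+\operatorname{Re}\Theta$. Hence

$$|H|\le2\delta^{-\varepsilon}e^{-3\operatorname{Re}\Theta-\operatorname{Re}\Psi_1}\qquad\text{on }\Gamma.$$

For $|\zeta|\ge a$ we use $|R|\le\sqrt2\,\|r\|/S$, (3.2) and (3.5) to get

$$|R|\,e^{-\operatorname{Re}\Psi_1}\le C\|r\|\,|\zeta|^N.$$

For $|\zeta|\le a$ we use the last identity in (3.8), together with (3.2), (3.3) and (3.7):

$$|R|\le\frac{|Z|+C|W|/S}{|\Delta|}\le C\|r\|\,\delta^{-\varepsilon}e^{\operatorname{Re}\Theta}\Big(1+\delta^{-N}|\zeta|^Ne^{-(1-t_0)\sigma}\Big)\le C\|r\|\,\delta^{-\varepsilon}|\zeta|^Ne^{\operatorname{Re}\Theta}.$$

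In both cases $|RH|\le C\|r\|\delta^{-2\varepsilon}|\zeta|^Ne^{-2\sqrt{|\zeta|}}$. The second integral in (3.9) is thus at most $C\|r\|\delta^{-2\varepsilon}$ in modulus.

Since $g(\tau)\ge c$, we conclude that $\|p(A)b^\delta\|\ge c\delta^{2\varepsilon}$, with $c$ independent of $p$ and of its degree. □

**COROLLARY 3.5.** *Let $\kappa$ satisfy Condition 1.2, let $x\ne0$, $b=Ax$, and $0<\varepsilon<1$. For every sufficiently small $\delta$ there is $b^\delta$ with $\|b-b^\delta\|\le\delta$ such that*

$$\|b^\delta-Ay\|\ge\delta^\varepsilon\quad\text{and}\quad\|x-y\|\ge\delta^\varepsilon\qquad\text{for all }y\in\mathcal K(A,b^\delta). \tag{3.10}$$

*In particular, for each $\alpha>0$ and all small $\delta$ there are admissible data for which Stopping Rule 1.1 is never satisfied. GMRES with this rule is not a regularization method for $b$.*

*Proof.* We have $b\ne0$, since $A$ is injective. Apply Theorem 3.4 with $e=0$ and exponent $\varepsilon/2$. The unit ball of $\Pi_3$ has positive measure, so for small $\delta$ some admissible $b^\delta$ has $d_\infty(b^\delta)\ge\delta^{\varepsilon/2}$. This gives the first inequality. The second follows from $\|A\|\,\|x-y\|\ge\delta^{\varepsilon/2}-\delta$. □

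The space $\mathcal K(A,b^\delta)$ contains the approximations produced by restarted and range restricted GMRES and by the Arnoldi–Tikhonov method. It also contains the Lavrentiev approximations $(A+\mu I)^{-1}b^\delta$. By (3.10), none of these has a worst-case Hölder rate of convergence for any $x\ne0$, however its parameters are chosen. In contrast, conjugate gradients on the normal equations, stopped by the discrepancy principle with $\alpha>1$, have error $O(\delta^{1/2})$ for all $x$ in the range of $A^*$; see [9, Chapter 3].

Theorem 3.4 also covers random errors. Let $v$ be a centered Gaussian element of $\mathcal X$ whose Cameron–Martin space contains $\Pi_3$. Then $v=e+Q$, where $e$ and $Q$ are independent and $Q$ has a bounded density on $\Pi_3$. Conditioning on $e$ shows that the event "$\|v\|\le1$ and $d_\infty(b+\delta v)<\delta^\varepsilon$" has probability $O(\delta^\theta)$.

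## 4. Error-free data and sharpness of the bound.

When the solution starts like an integer power of $t$, the iteration stagnates even without noise.

**THEOREM 4.1.** *Let $\kappa$ satisfy Condition 1.2, and let $x\in\mathcal X$ have onset $t_0$. Suppose that $x\in C^{k+1}[t_0,t_0+\eta]$ for some $k\ge0$ and $0<\eta\le1-t_0$, that $x^{(i)}(t_0)=0$ for $i<k$, and that $x^{(k)}(t_0)\ne0$. Then there is $c>0$ such that $d_\infty(v)\ge c$ for every $v\in\mathcal X$ that agrees with $Ax$ on $(0,t_0+\eta)$.*

*Proof.* Convolution commutes with delays, so we may take $t_0=0$. Let $y\in C^{k+1}[0,\infty)$ have compact support and agree with $x$ on $[0,\eta]$. Integration by parts gives

$$\hat y(\zeta)=\zeta^{-k-1}\big(x^{(k)}(0)+O(1/\operatorname{Re}\zeta)\big).$$

Thus $|\hat y(\zeta)|\ge c|\zeta|^{-k-1}$ on $D_\sigma$ for some $\sigma\ge\sigma_0$.

Take $\beta=0$. The continuous function $\kappa*g$ has onset zero, so $(\kappa*g)(\tau)\ne0$ for some $\tau\in(0,\eta/2]$. Let $H$ be given by Lemma 2.3 with $j=1$.

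For a polynomial $p$ with $p(0)=1$, write $Kp(K)\hat y=\hat r+\hat h$, where $r$ is supported in $[0,\eta]$ and $h$ in $[\eta,\infty)$. On $(0,\eta)$ we have $r=p(A)v$. By (2.7),

$$2\pi i\,(\kappa*g)(\tau)=\int_{\Gamma_\sigma}\frac{\hat rH}{\hat y}\,d\zeta+\int_{\Gamma_\sigma}\frac{\hat hH}{\hat y}\,d\zeta.$$

The second integrand is analytic in $D_\sigma$, and it is $O(|\zeta|^{k+1}e^{-4\operatorname{Re}\Theta})$ because $2\tau\le\eta$. Its integral vanishes. The first integral is at most $C\|r\|$ in modulus, with $C$ independent of $p$ and $v$. □

For the heat kernel, this behavior is exceptional in the sense of Baire category. The same construction shows that Theorem 3.4 is sharp.

**THEOREM 4.2.** *Let $\kappa$ be the kernel (1.2). Let $\varphi$ be a positive function such that $\varphi(\delta)/\delta^\varepsilon\to\infty$ as $\delta\to0$, for every $\varepsilon>0$. For all $x$ in a residual subset of $\mathcal X$, the right-hand side $b=Ax$ has the following properties.*

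*(i) $x\in\mathcal K(A,b)$, and the GMRES discrepancies for $b$ tend to zero.*

*(ii) There is a sequence $\delta_j\to0$ such that $d_\infty(v)<\varphi(\delta_j)$ whenever $\|v-b\|\le\delta_j$.*

*Proof.* Replacing $\varphi(\delta)$ by $\min\{\varphi(\delta),1/\log(1/\delta)\}$, we may assume that $\varphi(\delta)\to0$. Let $\mathcal U_j$ be the set of $x$ for which there are $\delta\in(0,1/j)$ and a polynomial $p$ with

$$p(0)=1,\qquad\|p(A)x\|+\delta\|p(A)\|<\varphi(\delta). \tag{4.1}$$

These sets are open. Let $x$ belong to all of them. Then (i) holds, because $x-p(A)x\in\mathcal K(A,b)$. Property (ii) follows from (4.1) and $\|A\|\le1$. It remains to prove that each $\mathcal U_j$ is dense.

Let $y\in\mathcal X$ and $0<\beta\le1$. For large $\sigma$ put $n=\lfloor\beta\sqrt\sigma\rfloor$ and

$$F(z)=\Big(1-\frac z{2K(\sigma)}\Big)^{-n},\qquad m(\zeta)=\Big(-\frac{2K(\zeta+\sigma)}{K(\zeta)}\Big)^n\exp\Big(-\frac{\beta\sigma\zeta}{\sigma+\zeta}\Big).$$

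In the norm $\|e^{-\sigma t}\,\cdot\,\|$, the operator $A$ has norm at most $K(\sigma)$. Hence $\|F(A)\|\le2^ne^\sigma$.

Let $\operatorname{Re}\zeta\ge0$. The real part of

$$\sqrt{\zeta+\sigma}-\sqrt\zeta=\frac{\sigma}{\sqrt{\zeta+\sigma}+\sqrt\zeta}$$

is nonnegative, and it is at least $\sqrt\sigma/4$ for $|\zeta|\le\sigma$. The exponential factor in $m$ has modulus at most one, and at most $e^{-\beta\sigma/2}$ for $|\zeta|\ge\sigma$. It follows that $|m|\le e^{-\beta\sigma/5}$ in the whole half-plane when $\sigma$ is large.

Let $r$ be the restriction to $(0,1)$ of the real function with transform $m\hat y$, and put $x=F(A)^{-1}r$. By Plancherel's theorem,

$$\|F(A)x\|=\|r\|\le e^{-\beta\sigma/5}\|y\|.$$

The element $x$ is the restriction of the function with transform $\tilde m\hat y$, where

$$\tilde m(\zeta)=\Big(\frac{K(\zeta+\sigma)}{K(\sigma)}-\frac{2K(\zeta+\sigma)}{K(\zeta)}\Big)^n\exp\Big(-\frac{\beta\sigma\zeta}{\sigma+\zeta}\Big).$$

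We have $|\tilde m|\le(1+2e^{-\sqrt\sigma/4})^n$ for $|\zeta|\le\sigma$, and $|\tilde m|\le3^ne^{-\beta\sigma/2}$ for $|\zeta|\ge\sigma$. So $|\tilde m|\le2$ for large $\sigma$. For fixed $\zeta$, we have $\tilde m(\zeta)\to e^{-3\beta\zeta/2}$ as $\sigma\to\infty$. By dominated convergence on the imaginary axis, $x$ tends in $\mathcal X$ to the function $y$ delayed by $3\beta/2$. Taking first $\beta$ small and then $\sigma$ large, we make $x$ as close to $y$ as we please.

With $\delta=e^{-2\sigma}$ and $\sigma$ large,

$$\|F(A)x\|+\delta\|F(A)\|\le e^{-\beta\sigma/5}\|y\|+2^ne^{-\sigma}\le\delta^{\beta/20}<\varphi(\delta).$$

A Taylor polynomial of $F$ of high degree now satisfies (4.1). Thus $x\in\mathcal U_j$. □

## 5. Examples.

**Example 5.1.** Condition 1.2 holds for $K(\zeta)=\exp(-\zeta^\nu)$, $0<\nu<1$, with $\omega(\rho)=\rho^{1-\nu}/\nu$. It also holds for heat conduction in a slab with an insulated back face. There $K(\zeta)=1/\cosh\sqrt\zeta$ and $K'/K=-\tanh(\sqrt\zeta)/(2\sqrt\zeta)$.

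The integrability of $\omega(\rho)/\rho^2$ cannot simply be dropped. For the integration operator, $K(\zeta)=1/\zeta$ satisfies (1.3) with $\omega(\rho)=\rho$. This operator is accretive and has dense range, so $(I+A/\mu)^{-1}v\to0$ as $\mu\searrow0$. Hence $d_\infty(v)=0$ for every $v$. □

**Example 5.2.** We return to [2, Example 4.1]. The kernel is printed there with $\exp(-1/(4t^2))$ in place of the factor $\exp(-1/(4t))$ in (1.2). The printed kernel satisfies Condition 1.2 as well.

Indeed, up to scaling it is the density of a negative power of a gamma variable. By Bosch and Simon [1, Theorem 4], every such law is a generalized gamma convolution. As the onset is zero, this means that

$$\Phi'(\zeta)=\int_0^\infty\frac{dU(a)}{\zeta+a}$$

for a positive measure $U$. For $\operatorname{Re}\zeta>0$ the values of the integrand lie in one quadrant, and so

$$\Phi'(|\zeta|)/\sqrt2\le|\Phi'(\zeta)|\le\Phi'(\operatorname{Re}\zeta).$$

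From $\rho t+1/(8t^2)\ge c\rho^{2/3}$ we get $\Phi(\rho)\ge c\rho^{2/3}-C$. Since $\rho\Phi'(\rho)$ increases, $\rho\Phi'(\rho)\log\rho\ge\Phi(\rho)-\Phi(1)$. Thus (1.3) holds with $\omega(\rho)=C\sqrt\rho$.

Theorem 3.4 therefore applies to both versions of the kernel. The solution used in [2] equals $75t^2$ on $[0,1/10]$, so Theorem 4.1 applies too, and GMRES stagnates already for the error-free right-hand side. □

Our results concern the operator equation. They do not conflict with computations on a fixed nonsingular matrix, where GMRES always terminates. They do show that termination cannot be uniform in the discretization.

To see this, fix $\delta$ and $b^\delta$ with $d_\infty(b^\delta)>\alpha\delta$. Let $A_n\to A$ strongly and $b_n^\delta\to b^\delta$. The vectors $A^kb^\delta$ are linearly independent, because $A$ is injective and quasinilpotent. For each fixed $m$, the $m$th discrepancy for $\{A_n,b_n^\delta\}$ therefore converges to that for $\{A,b^\delta\}$, which exceeds $\alpha\delta$. Consequently the termination index tends to infinity with $n$, at a fixed noise level. This is consistent with the indices close to the order of the matrix reported in [2, Table 4.1].
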